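# Counting Weights without Interpolating at the Centers: The VC Dimension of Linearly Weighted Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Holden determined or bounded the Vapnik-Chervonenkis dimension of radial basis function networks with fixed centers and of polynomial discriminant functions. For the radial networks, the difficulty in their proof is carried by two interpolation theorems of Micchelli. We give a short, self-contained proof in which these theorems are replaced by the radius of convergence of the binomial and logarithmic series and, for Gaussians, by one limit. The proof also closes the gap between their bounds: a cubic or thin plate spline network on $\mathbf R^n$ with $p$ centers and an affine term has dimension exactly $p+n+1$.

## 1. Linearly weighted neural networks

This article concerns classifiers that threshold a weighted sum of fixed functions. Let $V$ be a finite-dimensional vector space of real functions on a set $X$. Put $\rho(s)=1$ for $s\ge0$ and $\rho(s)=0$ for $s<0$. A *linearly weighted neural network* whose basis functions span $V$ computes the class

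$$\mathcal F_V=\{\rho\circ f\mid f\in V\}.\tag{1}$$

A bias, when present, counts as a constant basis function.

The main result of Anthony and Holden [1] is that the Vapnik-Chervonenkis (VC) dimension equals, or nearly equals, the number of weights for two families of such networks. The first consists of the radial basis function networks of Broomhead and Lowe [2], with $p$ distinct fixed centers in $\mathbf R^n$. Here they obtain the value $p$ for linear, Gaussian, multiquadric and inverse multiquadric basis functions. For cubic and thin plate spline networks with an affine term, they obtain a value between $p$ and $p+n+1$. The second family consists of the polynomial discriminant functions (see Cover [4]), for which they find the exact value on both real and binary inputs. We prove all of these statements, together with their corollary on variable centers.

The only deep step in [1] is the lower bound for radial networks. It is obtained by shattering the centers themselves, using the interpolation theorems of Micchelli [8]. The usual proofs of those theorems need the Laplace representation of completely monotonic functions, the strict positive definiteness of the Gaussian, and an analysis of conditionally definite matrices. The VC dimension, however, lets us shatter any points we like, and for this linear independence of the basis functions is enough.

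The closest earlier arguments for independence come from work on interpolation and collocation at random points. Dell'Accio, Sommariva and Vianello [5] use the singularity at a center for radial powers and thin plate splines, but rely on positive definiteness and Micchelli's theorem for the smooth basis functions. For multiquadrics, Cavoretto et al. [3], Sommariva and Vianello [11], and Mohammadi, Sommariva and Vianello [9] restrict to a line through a center and continue analytically to a complex branch point. The idea of isolating one term by its singularity along such a line is theirs. Our simplification is to compare radii of convergence at the center itself. This treats five of the six standard basis functions together, with no analytic continuation. The sixth is the Gaussian, for which independence is classical (see Yakowitz and Spragins [12] and Kůrková and Kainen [7]).

The simplification is in section 3. Sections 2 and 4 contain short forms of standard linear algebra, for which we claim no novelty. No proof below relies on a cited result.

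## 2. The Vapnik-Chervonenkis dimension

**Definition 1.** *A class $\mathcal F$ of functions $X\to\{0,1\}$* shatters *a finite set $S\subseteq X$ if every function $S\to\{0,1\}$ is the restriction of a member of $\mathcal F$. The* VC dimension *$\mathcal V(\mathcal F)$ is the supremum of the sizes of the shattered sets.*

Write $V|_S$ for the space of restrictions to $S$ of members of $V$.

**Theorem 2 (Dudley [6])** *A finite set $S$ is shattered by $\mathcal F_V$ if and only if $V|_S=\mathbf R^S$. Moreover, $\mathcal V(\mathcal F_V)=\dim V$.*

**Proof.** If $V|_S=\mathbf R^S$, then $S$ is clearly shattered. Otherwise some nonzero $a\in\mathbf R^S$ satisfies $\sum_{x\in S}a_xf(x)=0$ for all $f\in V$, and we may assume that $a$ has a negative entry. No $f\in V$ is negative at exactly those points of $S$ where $a$ is negative, since it would make the sum positive. So $S$ is not shattered.

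It follows that shattered sets have at most $\dim V$ points. Let $S$ be a largest one. If $|S|<\dim V$, some $f\in V$ vanishes on $S$ but not at some other point $x$. Adding multiples of $f$ changes the value at $x$ freely and preserves the values on $S$. Thus $S\cup\{x\}$ is shattered, a contradiction. ∎

This contains Theorem 19 of [1]. Theorem 20 of [1] is the case in which $V$ is spanned by the constant $1$ and a given set of basis functions.

## 3. Radial basis function networks

Fix distinct *centers* $\mathbf y_1,\dots,\mathbf y_p\in\mathbf R^n$, a function $\phi$ from Table 1, and a vector space $\Pi$ of polynomial functions on $\mathbf R^n$ of finite dimension $q\ge0$. The corresponding radial basis function network thresholds the functions

$$f(\mathbf x)=\sum_{i=1}^p\lambda_i\,\phi(\|\mathbf x-\mathbf y_i\|)+P(\mathbf x),\qquad\lambda_i\in\mathbf R,\quad P\in\Pi,\tag{2}$$

where the norm is Euclidean.

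| Type | $\phi(r)$ | Parameters |
|---|---|---|
| Linear | $r$ | $c=0$ |
| Cubic | $r^3$ | $c=0$ |
| Thin plate spline | $r^2\ln r$, with $\phi(0)=0$ | $c=0$ |
| Generalized multiquadric | $(r^2+c^2)^\beta$ | $c>0$, $0<\beta<1$ |
| Generalized inverse multiquadric | $(r^2+c^2)^\beta$ | $c>0$, $\beta<0$ |
| Gaussian | $\exp(-r^2/c^2)$ | $c>0$ |

Table 1: The six basis functions considered in [1].

We assign $c=0$ to the first three rows. With $s=r^2+c^2$, every non-Gaussian entry is then either a real power of $s$ or $\frac12s\ln s$.

### 3.1 Independence of the basis functions

For $c\ge0$, let $\mathcal A_c$ be the set of functions $\mathbf R\to\mathbf R$ that are given by a power series about $0$ on some interval $(-R,R)$ with $R>c$. This is a vector space containing the polynomials.

**Lemma 3.** *Let $\phi$ be a non-Gaussian function from Table 1, and let $\mathbf u$ be a unit vector. Then $t\mapsto\phi(\|t\mathbf u-\mathbf y\|)$ belongs to $\mathcal A_c$ if and only if $\mathbf y\ne\mathbf 0$.*

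**Proof.** Suppose that $\mathbf y\ne\mathbf 0$, and put $R=\sqrt{\|\mathbf y\|^2+c^2}>c$. A non-negative real quadratic has conjugate, possibly equal, roots. Hence

$$\|t\mathbf u-\mathbf y\|^2+c^2=t^2-2\langle\mathbf u,\mathbf y\rangle t+R^2=R^2(1-t/z)(1-t/\bar z),\qquad|z|=R.\tag{3}$$

Applying the binomial or logarithmic series to the two conjugate factors expands every real power of (3), and its logarithm, in a power series on $(-R,R)$. So the function belongs to $\mathcal A_c$.

Suppose that $\mathbf y=\mathbf 0$. The functions $|t|$, $|t|^3$ and $t^2\ln|t|$ are not infinitely differentiable at $0$. The Taylor series of $(t^2+c^2)^\beta$ is $c^{2\beta}\sum_k\binom\beta k(t/c)^{2k}$. Since $\beta$ is not a non-negative integer, the ratio test gives it radius exactly $c$. So the function does not belong to $\mathcal A_c$. ∎

**Proposition 4.** *If the function $f$ in equation (2) vanishes identically, then every $\lambda_i$ is zero and $P=0$.*

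**Proof.** Suppose first that $\phi$ is not Gaussian. Fix $j$, move the origin to $\mathbf y_j$, and put $\mathbf x=t\mathbf u$ for any unit vector $\mathbf u$. The polynomial and, by Lemma 3, all terms with $i\ne j$ lie in $\mathcal A_c$. Since $f=0$, so does the remaining term $\lambda_j\phi(|t|)$, and Lemma 3 forces $\lambda_j=0$. This holds for every $j$, so also $P=0$.

For the Gaussian we use the familiar dominant-term argument. The sum in (2) tends to zero at infinity, so $P=0$. Discard the terms with $\lambda_i=0$. If any remain, let $\mathbf y_j$ have the largest norm among their centers. For each other remaining $i$,

$$\delta_i:=2\|\mathbf y_j\|^2-2\langle\mathbf y_i,\mathbf y_j\rangle\ge\|\mathbf y_i-\mathbf y_j\|^2>0.$$

Therefore, as $t\to\infty$,

$$0=\frac{f(t\mathbf y_j)}{\phi(\|t\mathbf y_j-\mathbf y_j\|)}=\lambda_j+\sum_{i\ne j}\lambda_i\exp\left(\frac{\|\mathbf y_j\|^2-\|\mathbf y_i\|^2-\delta_it}{c^2}\right)\longrightarrow\lambda_j\ne0,\tag{4}$$

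a contradiction. ∎

### 3.2 Networks with fixed centers

**Theorem 5.** *For every $\phi$ in Table 1 and every choice of distinct centers, the network defined by equation (2) has VC dimension exactly $p+q$.*

**Proof.** By Proposition 4, the functions (2) form a space of dimension $p+q$. Apply Theorem 2. ∎

Taking $\Pi=\{0\}$ gives Corollary 15 of [1], and extends it to cubic and thin plate spline networks. Taking $\Pi$ to be the affine functions gives the value $p+n+1$. This implies the bounds $p\le\mathcal V(\mathcal F)\le p+n+1$ of Corollary 16 of [1], without the hypothesis $p\ge n+1$ made there.

Theorem 5 includes cases in which the centers cannot be shattered. For example, take $\Pi=\{0\}$ and either one linear unit or two thin plate spline units at distance $1$. Every function (2) then vanishes at every center.

### 3.3 Networks with variable centers

Since $\phi(\|\mathbf x-\mathbf y\|)$ is symmetric in $\mathbf x$ and $\mathbf y$, inputs and centers can exchange roles. The same exchange is used for collocation matrices in [9].

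**Corollary 6.** *Let $\phi$ be any function in Table 1, and let $S\subseteq\mathbf R^n$ be a finite set with $|S|\le p+\dim\Pi|_S$. Then there are $p$ distinct centers for which the network (2) shatters $S$.*

**Proof.** The vectors $(\phi(\|\mathbf x-\mathbf y\|))_{\mathbf x\in S}$, for $\mathbf y\in\mathbf R^n$, span $\mathbf R^S$. Indeed, a nonzero vector orthogonal to all of them would contradict Proposition 4, applied with the points of $S$ as centers. So at most $p$ of them extend a basis of $\Pi|_S$ to a basis of $\mathbf R^S$. Use the corresponding points $\mathbf y$ as centers, adding further distinct centers if necessary. ∎

In particular, any $p$ distinct points can be shattered, which is Corollary 17 of [1]. With an affine term, so can any $p+n+1$ points that do not all lie in a hyperplane. Much larger lower bounds for Gaussian networks, in which the centers depend on the dichotomy, are given by Schmitt [10].

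## 4. Polynomial discriminant functions

A polynomial discriminant function is a linearly weighted network whose basis functions are monomials $\mathbf x^{\mathbf a}=x_1^{a_1}\cdots x_n^{a_n}$, including the constant $1$. As in [1], let $\mathcal P(n,k)$ be the class on $\mathbf R^n$ obtained from all monomials of degree at most $k$, and let $\mathcal P_{\mathbf B}(n,k)$ be its restriction to $\{0,1\}^n$. Lagrange's formula on a grid deals with both kinds of input at once.

**Proposition 7.** *For each integer $r\ge1$, the monomials with all exponents at most $r$ are linearly independent on $G=\{0,1,\dots,r\}^n$.*

**Proof.** On $G$, the indicator function of a point $\mathbf b$ is

$$\prod_{j=1}^n\ \prod_{\substack{0\le l\le r\\ l\ne b_j}}\frac{x_j-l}{b_j-l},\tag{5}$$

which is a linear combination of these monomials. They therefore span $\mathbf R^G$. There are $|G|$ of them, so they form a basis. ∎

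**Theorem 8.** *A class of polynomial discriminant functions on $\mathbf R^n$ based on $1$ and $m$ distinct nonconstant monomials has VC dimension $m+1$. The same holds on $\{0,1\}^n$ if all exponents are $0$ or $1$. In particular,*

$$\mathcal V(\mathcal P(n,k))=\binom{n+k}k\qquad\text{and, for }k\le n,\qquad\mathcal V(\mathcal P_{\mathbf B}(n,k))=\sum_{i=0}^k\binom ni.\tag{6}$$

**Proof.** Apply Proposition 7, with $r$ large for real inputs and $r=1$ for binary inputs, and then Theorem 2. The first number in (6) counts the monomials of degree at most $k$. The second counts those among them with all exponents $0$ or $1$, which suffice on $\{0,1\}^n$ because $x_j^2=x_j$ there. ∎

This gives Corollary 23 and Theorem 24 of [1].

## 5. Conclusion

For all six standard radial basis functions with fixed centers, and for polynomial discriminant functions, the VC dimension is exactly the number of weights. In the radial case the main reason is that, along a line through one center, every other non-Gaussian unit has a larger radius of convergence than the unit centered there. This observation and one limit for Gaussians replace the theory of conditionally positive definite functions. They also give an exact value where [1] gave two bounds.

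We have not reproved Micchelli's theorems, or the consequence noted in section 3.1 of [1] that the centers themselves are shattered under their hypotheses. Those results say where interpolation is possible, and they apply to basis functions beyond Table 1. The VC dimensions calculated in [1] do not require them.

## References

[1] M. Anthony and S. B. Holden, "Quantifying Generalization in Linearly Weighted Neural Networks," *Complex Systems*, **8** (1994) 91–114.

[2] D. S. Broomhead and D. Lowe, "Multivariable Functional Interpolation and Adaptive Networks," *Complex Systems*, **2** (1988) 321–355.

[3] R. Cavoretto, F. Dell'Accio, A. De Rossi, A. Sommariva, and M. Vianello, "Nonsingularity of Unsymmetric Kansa Matrices: Random Collocation by MultiQuadrics and Inverse MultiQuadrics," arXiv:2403.18017 (2024).

[4] T. M. Cover, "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers*, **14** (1965) 326–334.

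[5] F. Dell'Accio, A. Sommariva, and M. Vianello, "Random Sampling and Unisolvent Interpolation by Almost Everywhere Analytic Functions," *Applied Mathematics Letters*, **145** (2023) 108734.

[6] R. M. Dudley, "Central Limit Theorems for Empirical Measures," *Annals of Probability*, **6** (1978) 899–929.

[7] V. Kůrková and P. C. Kainen, "Comparing Fixed and Variable-Width Gaussian Networks," *Neural Networks*, **57** (2014) 23–28.

[8] C. A. Micchelli, "Interpolation of Scattered Data: Distance Matrices and Conditionally Positive Definite Functions," *Constructive Approximation*, **2** (1986) 11–22.

[9] M. Mohammadi, A. Sommariva, and M. Vianello, "Unisolvence of Randomized MultiQuadric Kansa Collocation for Convection-Diffusion with Mixed Boundary Conditions," arXiv:2503.00963 (2025).

[10] M. Schmitt, "Neural Networks with Local Receptive Fields and Superlinear VC Dimension," *Neural Computation*, **14** (2002) 919–956.

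[11] A. Sommariva and M. Vianello, "Random Sampling and Polynomial-Free Interpolation by Generalized MultiQuadrics," arXiv:2404.10117 (2024).

[12] S. J. Yakowitz and J. D. Spragins, "On the Identifiability of Finite Mixtures," *Annals of Mathematical Statistics*, **39** (1968) 209–214.
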